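# A Short Proof of the Regret Bound for Optimistic Adaptive Control of Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the control of an unknown linear system under an average quadratic cost. Abbasi-Yadkori and Szepesvári (2011) showed that an optimistic controller has regret $\tilde O(\sqrt T)$ with high probability. We give a short, self-contained proof of their theorem for the same algorithm under the same assumptions. The hard step is to bound the state when no stabilizing controller is given. We replace the original subspace construction by a one-step induction, based on the fact that the ratio of two regularized Gram determinants is increasing in time and bounded. As a by-product, the power of the logarithm in the regret bound no longer depends on the dimension.

## 1. Introduction

We revisit the Linear Quadratic (LQ) control problem in which the dynamics must be learned while the system is being controlled. The algorithm of Abbasi-Yadkori and Szepesvári (2011) maintains a least-squares confidence set, selects from it a model of nearly minimal average cost, and applies the optimal feedback for that model. Their main theorem bounds its regret by $\tilde O(\sqrt{T\log(1/\delta)})$. The purpose of this paper is to prove that theorem simply.

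The difficulty is that the selected feedback stabilizes the selected model, but need not stabilize the true system. The state is small if the prediction errors are small, while the usual bound on the prediction errors presupposes a small state. The original proof breaks this circle by a technique adapted from Campi and Kumar (1998). It builds nested subspaces backwards in time, proves a geometric inequality by an induction involving angles, sets aside exceptional time steps, and solves a fractional-power inequality for the largest state.

Later work has reused this argument or changed the setting. Mete et al. (2022) import the state bound, and Lale et al. (2022) adapt it to the initial phase of their algorithm. Faradonbeh et al. (2017) rely on a separate stabilization procedure. Cohen et al. (2019), Abeille and Lazaric (2020), Simchowitz and Foster (2020) and Bartos et al. (2026) analyze other algorithms, which start from a stabilizing controller or an accurate initial estimate. Neither is available here. We know of no earlier proof of the original theorem that avoids the subspace construction.

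Our proof rests on one observation. If $G_t$ is the Gram matrix of the first $t$ covariates in $\mathbb R^m$, then for any $\mu>0$ and $h\ge1$ the ratio

$$\frac{\det(I+G_t/\mu)}{\det(I+G_t/(h\mu))}$$

is nondecreasing in $t$ and never exceeds $h^m$, however large the covariates are. For suitable $\mu$ and $h$, a direct induction bounds the squared norm of the state by a constant times $\mu$ times this ratio. All time steps are treated alike. Lemmas 4–6 below replace Appendix D of the original paper. The resulting state bound is of order $\sqrt{\log(T/\delta)}$, where the original has $\log^{m+1}(T/\delta)$ up to iterated logarithms.

The closest idea we know is due to Guo and Chen (1991). In their analysis of the self-tuning regulator, they bound a squared confidence width by a bounded term plus a summable multiple of the squared covariate, using the trace of the inverse Gram matrix. Our argument is a multiplicative counterpart of theirs and was suggested by it. Choosing a regularizer for the analysis alone, with the help of a norm bound on the parameter, is familiar from the eluder dimension bounds of Russo and Van Roy (2013). Stabilization without identification is studied, for other controllers, by Ho and Doyle (2020) and Yu et al. (2022).

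The remaining tools are standard. They are the determinant potential (Lai and Wei, 1982) and the method of mixtures (Abbasi-Yadkori et al., 2011), the latter in a sharper form similar to that of Flynn et al. (2023). The regret decomposition is essentially that of Abbasi-Yadkori and Szepesvári (2011). Apart from elementary inequalities, we use without proof only the solution of the LQ problem with known parameters and Ville's inequality.

## 2. Notation and conventions

The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a vector or matrix $M$ and $V\succeq0$, put $\|M\|_V^2=\operatorname{trace}(M^\top VM)$. For $V\succ0$, the Cauchy–Schwarz inequality gives $\|M^\top z\|\le\|M\|_V\|z\|_{V^{-1}}$.

We write $a\lesssim b$ if $a\le cb$ for a positive constant $c$ that depends only on the problem parameters $n,d,Q,R,L,S,\lambda,\rho,C$ introduced below. Such constants never depend on $t$, $T$, $\delta$ or the sample path.

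## 3. The Linear Quadratic Problem

Starting from $x_0=0$, the state $x_t\in\mathbb R^n$, the control $u_t\in\mathbb R^d$ and the cost $c_t$ obey

$$x_{t+1}=A_*x_t+B_*u_t+w_{t+1},\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t .$$

The controller knows $Q,R\succ0$, but not $A_*$ or $B_*$. With $J_*$ denoting the least achievable long-run average expected cost, the regret is

$$R(T)=\sum_{t=0}^T(c_t-J_*).$$

### 3.1. Assumptions

Let $m=n+d$, $\Theta_*^\top=(A_*,B_*)$ and $z_t^\top=(x_t^\top,u_t^\top)$, so that $x_{t+1}=\Theta_*^\top z_t+w_{t+1}$. Assumptions A1–A4 are those of the original paper.

**Assumption A1** The process $(z_t)$ is adapted to a filtration $(\mathcal F_t)$. For some $L>0$, all $t\ge0$, all coordinates $j$ and all $\theta\in\mathbb R$,

$$\mathbb E[w_{t+1}\mid\mathcal F_t]=0,\qquad \mathbb E[w_{t+1}w_{t+1}^\top\mid\mathcal F_t]=I,\qquad \mathbb E[e^{\theta w_{t+1,j}}\mid\mathcal F_t]\le e^{\theta^2L^2/2}.$$

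**Assumption A2** The matrix $\Theta_*$ lies in a given set $\mathcal S$. For every $\Theta=(A,B)^\top\in\mathcal S$, we have $\|\Theta\|_F\le S$, the pair $(A,B)$ is controllable, and $(A,Q^{1/2})$ is observable.

### 3.2. Parameter estimation

Fix $\lambda>0$ and $\delta\in(0,1)$. Let $G_t=\sum_{s<t}z_sz_s^\top$ and $V_t=\lambda I+G_t$, and let $\hat\Theta_t$ minimize

$$\mathcal L_t(\Theta)=\lambda\|\Theta\|_F^2+\sum_{s<t}\|x_{s+1}-\Theta^\top z_s\|^2 .$$

The confidence set is $\mathcal C_t=\{\Theta:\|\Theta-\hat\Theta_t\|_{V_t}^2\le\beta_t\}$, where

$$\beta_t=\left(nL\sqrt{2\log\frac{\det(V_t/\lambda)^{1/2}}{\delta}}+\sqrt\lambda\,S\right)^2 .\tag{1}$$

Note that $\beta_t$ is nondecreasing in $t$.

**Theorem 1** *Let $E$ be the event that $\Theta_*\in\mathcal C_t$ for all $t\ge0$, and let $\kappa=1-e^{-S\sqrt{2\lambda}/L}>0$. Then $\mathbb P(E)\ge1-\delta+\kappa\delta(1-\delta)$.*

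This is the usual confidence bound with a little probability to spare, which will pay for the other concentration events. The proof is in Appendix B.

### 3.3. The design of the controller

We recall the classical solution for a known model (Bertsekas, 2001). For each $\Theta=(A,B)^\top\in\mathcal S$, there is a unique $P=P(\Theta)\succeq0$ that satisfies the Riccati equation

$$P=Q+K^\top RK+(A+BK)^\top P(A+BK),\qquad K=K(\Theta)=-(B^\top PB+R)^{-1}B^\top PA.\tag{2}$$

The optimal average cost of that model is $J(\Theta)=\operatorname{trace}P(\Theta)$. In particular, $J_*=J(\Theta_*)$.

**Assumption A3** The controller is given $L$ and $S$.

> **Algorithm 1** (Abbasi-Yadkori and Szepesvári, 2011). For $t=0,1,2,\dots$:
>
> 1. Call $t$ an *update time* if $t=0$, or if $\det V_t>2\det V_\tau$, where $\tau$ is the previous update time.
> 2. At an update time, choose $\tilde\Theta_t\in\mathcal C_t\cap\mathcal S$ with $J(\tilde\Theta_t)\le\inf_{\mathcal C_t\cap\mathcal S}J+1/\sqrt{\max(t,1)}$. At other times, keep $\tilde\Theta_t=\tilde\Theta_{t-1}$.
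> 3. Apply $u_t=K(\tilde\Theta_t)x_t$.

The choice of $\tilde\Theta_t$ is understood to be $\mathcal F_t$-measurable. If $\mathcal C_t\cap\mathcal S$ is empty, which does not happen on $E$, any element of $\mathcal S$ may be used.

Let $\tau(t)$ be the last update time not exceeding $t$. The eigenvalues of $V_{\tau(t)}^{-1/2}V_tV_{\tau(t)}^{-1/2}$ are at least $1$, and their product is at most $2$. Hence

$$V_t\preceq2V_{\tau(t)}.\tag{3}$$

## 4. Analysis

The last assumption says that each model is contracted by its own optimal feedback. It does not require one model's feedback to stabilize another model.

**Assumption A4** We have $\rho:=\sup_{\Theta\in\mathcal S}\|A+BK(\Theta)\|<1$ and $C:=\sup_{\Theta\in\mathcal S}\|K(\Theta)\|<\infty$.

**Theorem 2** *Suppose that A1–A4 hold. For $0<\delta<1$ and $T\ge1$, put*

$$\ell=\log\frac{T}{\delta(1-\delta)},\qquad\Lambda=\ell\log(T\ell).$$

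*With probability at least $1-\delta$, Algorithm 1 satisfies*

$$R(T)\lesssim\sqrt{T\Lambda}+\Lambda .$$

*In particular, $R(T)=\tilde O\big(\sqrt{T\log(1/\delta)}\big)$.*

**Remark 3** In the original bound, $\tilde O$ hides a power of $\log(T/\delta)$ that grows with $m$. Here, for $\delta\le1/2$ and $T\ge\ell$, we obtain $R(T)\lesssim\sqrt{T\log(1/\delta)}\,\log^{3/2}T$. For $T<\ell$, the bound is of order at most $\ell\log\ell$. The hidden constant is exponential in the dimension, as is the original one. The original analysis uses confidence sets with $\delta/4$ in place of $\delta$. That variant is covered by applying Theorem 2 with $\delta/4$.

We first bound the state, and then split the regret into four sums. Throughout, we use $1\le\ell\lesssim\Lambda$ and the notation

$$P_t=P(\tilde\Theta_t),\qquad y_t=\Theta_*^\top z_t,\qquad\varepsilon_t=(\Theta_*-\tilde\Theta_t)^\top z_t .$$

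By A4, $\|z_t\|^2\le(1+C^2)\|x_t\|^2$. Taking norms in (2) gives $\|P_t\|\le D:=(\|Q\|+C^2\|R\|)/(1-\rho^2)$.

### 4.1. Bounding $\|x_t\|$

We have $x_{t+1}=\tilde\Theta_t^\top z_t+\varepsilon_t+w_{t+1}$, and $\|\tilde\Theta_t^\top z_t\|\le\rho\|x_t\|$ by A4. Convexity gives $(\rho a+b)^2\le\rho a^2+b^2/(1-\rho)$, so

$$\|x_{t+1}\|^2\le\rho\|x_t\|^2+\frac{2}{1-\rho}\left(\|\varepsilon_t\|^2+\|w_{t+1}\|^2\right).\tag{4}$$

For $\mu>0$, define

$$q_t(\mu)=z_t^\top(\mu I+G_t)^{-1}z_t\le\|z_t\|^2/\mu .$$

The rank-one update formula $\det(\mu I+G_{t+1})=(1+q_t(\mu))\det(\mu I+G_t)$ yields

$$\prod_{s<t}(1+q_s(\mu))=\det(I+G_t/\mu).\tag{5}$$

The next three lemmas are statements about a single sample path. The number $\mu$ may therefore depend on the whole trajectory.

**Lemma 4** *For $\mu>0$ and $h\ge1$, let $r_t=\dfrac{1+q_t(\mu)}{1+q_t(h\mu)}$. Then $r_t\ge1$ and $\prod_{s<t}r_s\le h^m$ for all $t$.*

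**Proof** The first claim holds because $q_t(\mu)$ is nonincreasing in $\mu$. If $g_1,\dots,g_m\ge0$ are the eigenvalues of $G_t/\mu$, then (5) gives

$$\prod_{s<t}r_s=\prod_{i=1}^m\frac{1+g_i}{1+g_i/h}\le h^m.\qquad\blacksquare$$

From now on, fix

$$\mu=\beta_T+\max_{1\le t\le T}\|w_t\|^2,\qquad k=8+4S^2,\qquad h=\frac{4k(1+C^2)}{(1-\rho)^2}.$$

**Lemma 5** *On $E$, we have $\|\varepsilon_t\|^2\le k\mu\,q_t(\mu)$ for all $t\le T$.*

**Proof** Let $M=\Theta_*-\tilde\Theta_t$. Both parameters lie in $\mathcal S$, so $\|M\|_F^2\le4S^2$. Both lie in $\mathcal C_{\tau(t)}$, so (3) gives

$$\|M\|_{G_t}^2\le2\|M\|_{V_{\tau(t)}}^2\le8\beta_{\tau(t)}\le8\mu .$$

Thus $\|M\|_{\mu I+G_t}^2\le k\mu$, and the claim follows from the Cauchy–Schwarz inequality. ∎

**Lemma 6** *On $E$, we have $\|z_t\|^2\le h^{m+1}\mu$ for all $t\le T$.*

**Proof** For $t<T$, Lemma 5 and the definition of $r_t$ give

$$\|\varepsilon_t\|^2+\|w_{t+1}\|^2\le k\mu(1+q_t(\mu))=k\mu\,r_t(1+q_t(h\mu))\le k\,r_t\left(\mu+\frac{1+C^2}{h}\|x_t\|^2\right).$$

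Insert this into (4), and use $r_t\ge1$ and the value of $h$. With $X=4k\mu/(1-\rho)^2$, we get

$$\|x_{t+1}\|^2\le r_t\left(\frac{1+\rho}{2}\|x_t\|^2+\frac{1-\rho}{2}X\right)\le r_t\max\left(\|x_t\|^2,X\right).$$

Since $x_0=0$, induction and Lemma 4 give $\|x_t\|^2\le X\prod_{s<t}r_s\le Xh^m$. Finally, $(1+C^2)X=h\mu$. ∎

This settles the main difficulty. To turn Lemma 6 into a numerical bound, we need the noise to behave typically. The following routine Chernoff bounds are proved in Appendix A.

**Lemma 7** *Let $\gamma=\sqrt{\ell/(T+\Lambda)}$. There is an event $F$ with $\mathbb P(F)\ge1-\kappa\delta(1-\delta)$ on which:*

*(a) $\|w_t\|^2\lesssim\ell$ for $1\le t\le T$;*

*(b) $\sum_{s=1}^t\|w_s\|^2\lesssim t+\ell$ and $t\lesssim\ell+\sum_{s=1}^t\|w_s\|^2$ for $0\le t\le T$;*

*(c) $\sum_{t=0}^T\big(\|w_{t+1}\|_{P_t}^2-\operatorname{trace}P_t\big)\lesssim\sqrt{\ell(T+\ell)}$;*

*(d) $\sum_{t=0}^Ty_t^\top P_tw_{t+1}\lesssim\gamma\sum_{t=0}^T\|z_t\|^2+\ell/\gamma$.*

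**Lemma 8** *On $E\cap F$, for all $t\le T$,*

$$\|z_t\|^2\lesssim\ell,\qquad\log\det(V_T/\lambda)\lesssim\log(T\ell),\qquad\sum_{s=0}^T\|\varepsilon_s\|^2\lesssim\Lambda,\qquad\sum_{s=0}^t\|z_s\|^2\lesssim t+\Lambda .$$

**Proof** By Lemma 6, $\log\det(V_T/\lambda)\le m\log(1+Th^{m+1}\mu/\lambda)$. Together with (1) and Lemma 7(a), this gives

$$\mu\lesssim\ell+\log(1+\mu)\le\ell+\sqrt\mu .$$

Hence $\mu\lesssim\ell$, which proves the first two claims.

Lemma 6 also gives $q_s(\mu)\le h^{m+1}$ for $s\le T$, so $q_s(\mu)\lesssim\log(1+q_s(\mu))$. By Lemma 5 and (5),

$$\sum_{s=0}^T\|\varepsilon_s\|^2\lesssim\mu\log\det(I+G_{T+1}/\mu)\le\mu m\log\big(1+(T+1)h^{m+1}\big)\lesssim\Lambda .$$

For the last claim, sum (4) over times $0,\dots,t-1$ and apply Lemma 7(b). This gives $(1-\rho)\sum_{s\le t}\|x_s\|^2\lesssim\Lambda+t+\ell$. ∎

### 4.2. Regret Decomposition

Evaluate the quadratic forms in (2) at $x_t$, with $\Theta=\tilde\Theta_t$. Since $\tilde\Theta_t^\top z_t=y_t-\varepsilon_t$, we obtain

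$$c_t=\|x_t\|_{P_t}^2-\|y_t-\varepsilon_t\|_{P_t}^2 .$$

Adding and subtracting terms gives $R(T)=R_1+R_2+R_3+R_4$, where

$$\begin{aligned}
R_1&=\sum_{t=0}^T\left(\|x_t\|_{P_t}^2-\|x_{t+1}\|_{P_t}^2\right),&
R_2&=\sum_{t=0}^T\left(\|x_{t+1}\|_{P_t}^2-\|y_t\|_{P_t}^2-\operatorname{trace}P_t\right),\\
R_3&=\sum_{t=0}^T\left(\|y_t\|_{P_t}^2-\|y_t-\varepsilon_t\|_{P_t}^2\right),&
R_4&=\sum_{t=0}^T\left(J(\tilde\Theta_t)-J_*\right).
\end{aligned}$$

These sums account for policy changes, noise, prediction errors and inexact optimization, respectively.

### 4.3. Bounding $R_1$, $R_2$ and $R_3$

**Lemma 9** *On $E\cap F$, we have $R_i\lesssim\sqrt{\Lambda(T+\Lambda)}$ for $i=1,2,3$.*

**Proof** Each update after time $0$ at least doubles the determinant. There are therefore at most $1+\log_2\det(V_T/\lambda)$ update times up to $T$. Between updates, $P_t$ is constant and $R_1$ telescopes. By Lemma 8,

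$$R_1\le\big(1+\log_2\det(V_T/\lambda)\big)\,D\max_{t\le T}\|x_t\|^2\lesssim\Lambda .$$

Since $x_{t+1}=y_t+w_{t+1}$, the summand of $R_2$ equals $2y_t^\top P_tw_{t+1}+\|w_{t+1}\|_{P_t}^2-\operatorname{trace}P_t$. By Lemma 7(c,d) and Lemma 8,

$$R_2\lesssim\gamma(T+\Lambda)+\ell/\gamma+\sqrt{\ell(T+\ell)}\lesssim\sqrt{\ell(T+\Lambda)} .$$

The summand of $R_3$ equals $2y_t^\top P_t\varepsilon_t-\|\varepsilon_t\|_{P_t}^2$, which is at most $2DS\|z_t\|\|\varepsilon_t\|$. By the Cauchy–Schwarz inequality and Lemma 8, $R_3\lesssim\sqrt{(T+\Lambda)\Lambda}$. ∎

### 4.4. Bounding $R_4$

If the algorithm minimized $J$ exactly, we would have $R_4\le0$ on $E$. The original proof charges $2\sqrt T$ for the tolerance. However, the tolerance in force at time $t$ is the one set at time $\tau(t)$, so we must also check that updates are not too rare.

**Lemma 10** *On $E\cap F$, we have $R_4\lesssim\sqrt T+\Lambda$.*

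**Proof** Since $\Theta_*\in\mathcal C_{\tau(t)}\cap\mathcal S$, the $t$-th summand is at most $1/\sqrt{\max(\tau(t),1)}$. For $1\le t\le T$, apply in turn Lemma 7(b), the bound $\|w_s\|\le\|z_s\|+S\|z_{s-1}\|$, inequality (3) and Lemma 8:

$$t\lesssim\ell+\sum_{s=1}^{t-1}\|w_s\|^2\lesssim\ell+\operatorname{trace}V_t\le\ell+2\operatorname{trace}V_{\tau(t)}\lesssim\tau(t)+\Lambda .$$

Thus $t\le b(\tau(t)+\Lambda)$ for some constant $b$, and $\tau(t)\ge t/(2b)$ whenever $t>2b\Lambda$. It follows that

$$R_4\le1+2b\Lambda+\sum_{t=1}^T\sqrt{2b/t}\lesssim\Lambda+\sqrt T.\qquad\blacksquare$$

### 4.5. Putting Everything Together

**Proof of Theorem 2** Theorem 1 and Lemma 7 give $\mathbb P(E\cap F)\ge1-\delta$. On this event, Lemmas 9 and 10 give

$$R(T)\lesssim\sqrt{\Lambda(T+\Lambda)}+\sqrt T+\Lambda\lesssim\sqrt{T\Lambda}+\Lambda.\qquad\blacksquare$$

## Appendix A. Tools from Probability Theory

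Let $\sigma^2=nL^2$. Hölder's inequality over the $n$ coordinates and A1 give, for every $\mathcal F_t$-measurable vector $v$,

$$\mathbb E\big[e^{v^\top w_{t+1}}\mid\mathcal F_t\big]\le e^{\sigma^2\|v\|^2/2}.\tag{6}$$

Integrating (6) over $v\sim\mathcal N(0,I/(2\sigma^2))$ gives

$$\mathbb E\big[e^{\|w_{t+1}\|^2/(4\sigma^2)}\mid\mathcal F_t\big]\le2^{n/2}.\tag{7}$$

**Proof of Lemma 7** Put $\ell'=\ell+\log\big((2^{n/2}+5)/\kappa\big)$, so that $\ell'\lesssim\ell$.

*Part (a).* By (7) and Markov's inequality, each bound $\|w_t\|^2\le4\sigma^2\ell'$ fails with probability at most $2^{n/2}e^{-\ell'}$.

*Parts (b) and (c).* Let $H_s=I$ for all $s$, or $H_s=P_s$ for all $s$, and set

$$\xi_s=\frac{\|w_{s+1}\|_{H_s}^2-\operatorname{trace}H_s}{4\sigma^2(1+D)} .$$

By A1, $\mathbb E[\xi_s\mid\mathcal F_s]=0$. By (7), $\mathbb E[e^{|\xi_s|}\mid\mathcal F_s]\le b':=2^{n/2}e^{n/(4\sigma^2)}$. For $|\theta|\le1$, the inequality $e^{\theta\xi}\le1+\theta\xi+\theta^2e^{|\xi|}$ then gives $\mathbb E[e^{\theta\xi_s}\mid\mathcal F_s]\le e^{b'\theta^2}$.

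For fixed $t$, Markov's inequality now shows that $\theta\sum_{s<t}\xi_s\le b'\theta^2t+\ell'$, except with probability $e^{-\ell'}$. Taking $\theta=\pm\sqrt{\ell'/(t+\ell')}$, we get

$$\Big|\sum_{s<t}\xi_s\Big|\le(b'+1)\sqrt{\ell'(t+\ell')},$$

except with probability $2e^{-\ell'}$. The choice $H_s=P_s$ and $t=T+1$ gives (c). The choice $H_s=I$ and $t=1,\dots,T$ gives, by the arithmetic–geometric mean inequality,

$$\Big|\sum_{s=1}^t\|w_s\|^2-nt\Big|\le t/2+c\,\ell$$

for a constant $c$. This implies (b).

*Part (d).* By (6), the variable

$$\exp\sum_{t=0}^T\left(\gamma\,y_t^\top P_tw_{t+1}-\tfrac12\gamma^2\sigma^2\|P_ty_t\|^2\right)$$

has expectation at most $1$. Its exponent is therefore at most $\ell'$, except with probability $e^{-\ell'}$. Divide by $\gamma$ and use $\|P_ty_t\|\le DS\|z_t\|$.

The failure probabilities sum to at most $(2^{n/2}+5)Te^{-\ell'}=\kappa\delta(1-\delta)$. ∎

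## Appendix B. Proof of Theorem 1

We use the inequality of Ville (1939): a nonnegative supermartingale $(N_t)$ with $N_0=1$ satisfies $\mathbb P(\sup_tN_t\ge1/p)\le p$ for every $p>0$.

For fixed $\Theta$, define

$$N_t(\Theta)=\exp\left(\frac1{2\sigma^2}\sum_{s<t}\left(\|w_{s+1}\|^2-\|x_{s+1}-\Theta^\top z_s\|^2\right)\right).$$

With $v_s=(\Theta-\Theta_*)^\top z_s$, the summand equals $2v_s^\top w_{s+1}-\|v_s\|^2$. Hence $N_t(\Theta)$ is a supermartingale by (6). So is its average $N_t$ over matrices $\Theta$ with independent $\mathcal N(0,\sigma^2/\lambda)$ entries.

We have

$$\mathcal L_t(\Theta)=\mathcal L_t(\hat\Theta_t)+\|\Theta-\hat\Theta_t\|_{V_t}^2,\qquad\sum_{s<t}\|w_{s+1}\|^2=\mathcal L_t(\Theta_*)-\lambda\|\Theta_*\|_F^2 .$$

The Gaussian integral therefore equals

$$N_t=\det(V_t/\lambda)^{-n/2}\exp\left(\frac{\|\Theta_*-\hat\Theta_t\|_{V_t}^2-\lambda\|\Theta_*\|_F^2}{2\sigma^2}\right).$$

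Let $a=S\sqrt{2\lambda}/L$. Expand the square in (1). In the cross term, use $\det(V_t/\lambda)\ge1$ and $\sqrt{\log(1/\delta)}\ge1-\delta$. This gives

$$\frac{\beta_t-\lambda S^2}{2\sigma^2}\ge n\log\frac{\det(V_t/\lambda)^{1/2}}{\delta}+a(1-\delta).$$

Thus $\Theta_*\notin\mathcal C_t$ implies $N_t\ge\delta^{-n}e^{a(1-\delta)}$. By Ville's inequality and the convexity of the exponential,

$$\mathbb P(E^c)\le\delta e^{-a(1-\delta)}\le\delta\big(\delta+(1-\delta)e^{-a}\big)=\delta-\kappa\delta(1-\delta).\qquad\blacksquare$$
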